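# Sharp Bounds on the Number of Outer Iterations of a Smoothing Method for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdallah, Haddou and Migot solve $Ax-|x|=b$ by minimizing a concave smoothing of complementarity for decreasing values of a parameter $r$. We determine how many values of $r$ can be needed. We treat the implementation they recommend (exact equations, warm-started successive linearization) with either of their two smoothing functions. Any decreasing schedule and any number of linear programs per value are allowed.

With the constraint $x^++x^-\ge r^\alpha e$, where $\alpha$ is fixed, we construct one matrix with singular values above 1 and right-hand sides $b+\eta b'$ for which the best schedule has $\Theta(\eta^{-1/2})$ values as $\eta\searrow0$. For $\eta=0$ no schedule succeeds. If the first parameter is bounded in advance, the matrix can be arbitrarily close to $\sigma I$, for any $\sigma>1$. Without the constraint, the worst case is $2^{\Theta(N)}$ over the equations of size $N$ with singular values above 1 that some schedule solves.

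**Keywords:** absolute value equation; smoothing function; concave minimization; continuation; lower bound

**AMS Subject Classification:** 90C33; 90C26; 90C60; 65K05

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, the absolute value equation asks for $x\in\mathbb R^N$ with

$$Ax-|x|=b. \tag{AVE}$$

The problem is NP-hard. When the singular values of $A$ exceed 1, it has a unique solution [11], which can be computed in polynomial time. See [7] for a survey.

Methods based on sequences of linear programs have been developed by Mangasarian [10] and by Zamani and Hladík [15], among others. The method TAVE of Abdallah, Haddou and Migot [1] adds a continuation. It writes $x=x^+-x^-$ and minimizes $\sum_i\theta(x_i^+/r)+\theta(x_i^-/r)$ for decreasing $r$, where $\theta$ is concave, under the additional constraint $x^++x^-\ge g(r)e$. For global minimizers of a relaxed subproblem, [1] proves convergence and an $O(g(r))$ error estimate. The experiments use successive linearization [9] and at most 20 values of $r$, and the authors leave open whether a better choice of parameters could reduce the work.

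Earlier negative results are of a different kind. Solution paths of convex parametric programs can have exponentially many pieces [12, 5, 4], but there one solve at the final parameter is enough. Davies and Gribonval [3] give sparse recovery problems on which reweighted linear programming fails for a wide class of weights. Goldberg, Papadimitriou and Savani [6] prove that the endpoints of certain homotopies are PSPACE-complete to compute. We know of no earlier lower bound on the length of the *best* schedule for a concave penalty method, on instances that slow continuation does solve.

We prove such bounds, with matching upper bounds, for the implementation of TAVE recommended in Section 5 of [1] and for its two smoothing functions.

- For $g(r)=r^\alpha$ with $\alpha$ fixed, no function of the dimension, the conditioning and the norms of the data bounds the length of the best schedule. For one matrix and right-hand sides $b+\eta b'$, this length has order $\eta^{-1/2}$. If $r_0$ is bounded in advance, the matrix can be arbitrarily close to $\sigma I$, for any $\sigma>1$.
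- For $g=0$, an equation that some schedule solves is solved with at most $4^N$ values of $r$, and $2^{cN}$ values can be necessary.

All our matrices have singular values above 1. The lower bounds hold even if the schedule is chosen with knowledge of the solution and the inner iterations are free.

Section 2 defines the algorithm and the equations that we use. Section 3 proves the first result for bounded $r_0$, and Section 4 removes that restriction. Section 5 treats $g=0$.

## 2 TAVE as a Sequence of Linear Programs

Throughout, $\theta$ is one of the functions $\theta^1(t)=t/(1+t)$ and $\theta^2(t)=1-e^{-t}$ of [1], and $e$ also denotes the vector of ones. Set

$$\omega_r(t)=\theta'(t/r),\qquad \omega_\infty(t)=1 .$$

These weights lie in $(0,1]$, decrease in $t$ and increase in $r$. They satisfy $\omega_r(0)=1$, and $\omega_r(t)\le t^{-2}$ for $r\le1$. We write $v=x^+$, $w=x^-$ and

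$$\mathcal F(g)=\{(v,w)\ge0:\ A(v-w)-(v+w)=b,\ \ v+w\ge ge\}.$$

A *step* with parameter $r$ replaces $(\bar v,\bar w)$ by an optimal vertex of

$$\min_{(v,w)\in\mathcal F(g(r))}\ \sum_{i=1}^N\omega_r(\bar v_i)v_i+\omega_r(\bar w_i)w_i. \tag{1}$$

A bar always refers to the previous iterate. A *run* starts from an optimal vertex of the initial program $\min\{e^T(v+w):(v,w)\in\mathcal F(0)\}$. For each value in a schedule $r_0>r_1>\dots>0$, it then performs a finite positive number of steps, which form one *outer iteration*. The schedule, the numbers of steps and the choices among optimal vertices are arbitrary.

Suppose that $\sigma_{\min}(A)>1$, and let $x^*$ be the solution. TAVE tries to finish from $x=v-w$ by solving $(A-D)z=b$, where $D$ is diagonal with $D_{ii}=1$ if $x_i\ge0$ and $D_{ii}=-1$ otherwise. This returns $x^*$ exactly when $Dx^*=|x^*|$. We then call the iterate *successful*. Every iterate close enough to $x^*$ is successful.

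Let $\kappa_R(A,b)$ be the least number of outer iterations in which a run with $r_0\le R$ produces a successful iterate, and $+\infty$ if no such run does. We write $\kappa(A,b)$ when $r_0$ is unrestricted.

The first lemma collects further properties of the weights.

**Lemma 2.1.** *Let $R\ge1$.*

*(i) We have $\omega_r(2t)=H(\omega_r(t))$, where $H$ is continuous on $[0,1]$, $H(0)=0$ and $H''>0$ on $(0,1]$. In particular $yH'(y)>H(y)$ on $(0,1]$, and $H(y)/y$ is strictly increasing.*

*(ii) The ratio $\omega_r(a)/\omega_r(R)$ extends continuously to $(r,a)\in[0,R]\times[2R,+\infty]$, with value 0 at $a=+\infty$.*

*(iii) Let $F$ be continuous with compact support in $(0,R]$, let $c_0\in\mathbb R$ and let $\epsilon>0$. There are finitely many $a_j\ge3R$ and $c_j\in\mathbb R$ with $\sum_jc_j=c_0$ and*

$$\Big|\sum_jc_j\omega_r(a_j)-F(r)\Big|\le\epsilon\,\omega_r(R)\qquad(0<r\le R).$$

*Proof.* For $\theta^2$ we have $H(y)=y^2$, and the ratio is $e^{-(a-R)/r}$. For $\theta^1$ we have $H(y)=y/(2-\sqrt y)^2$ and $H'(y)=2/(2-\sqrt y)^3$, and the ratio is $(r+R)^2/(r+a)^2$. This gives (i) and (ii).

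For (iii), we approximate $F(r)/\omega_r(R)$ uniformly by combinations of these ratios. For $\theta^2$, their span is an algebra that separates the points of $(0,R]$ and has no common zero there, so the Stone–Weierstrass theorem applies. For $\theta^1$, suppose that a signed measure $\nu$ on $[0,R]$ annihilates all the ratios. Expanding in powers of $1/a$ gives $\int(r+R)^2r^j\,d\nu=0$ for all $j\ge0$. Hence $\nu=0$ and the span is dense. Finally, by (ii), one more term with very large $a_j$ adjusts $\sum_j c_j$ with an arbitrarily small error. □

Our equations have two kinds of indices, called *hubs* and *leaves*. Let $u$ be the vector of the variables $v_i$ of the hubs. We prescribe

$$w_i=\mu_iv_i+q_i\quad\text{for a hub},\qquad w_j=\mu_jv_j+\ell_j(u)\quad\text{for a leaf}. \tag{2}$$

All coefficients $\mu$ are positive and different from 1, $q_i\ge0$, and $\ell_j$ is affine with $\ell_j(0)\ge0$. Write (2) as $w=Mv+q$, where $M$ is triangular, and set

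$$A=2(I-M)^{-1}-I,\qquad b=-2(I-M)^{-1}q. \tag{3}$$

**Lemma 2.2.** *For the data (3), the equations defining $\mathcal F(g)$ are equivalent to (2), and $x^*=-q$ solves (AVE). Moreover:*

*(i) If $\mu_i=1/2$ for all hubs and $\sum_j\|\nabla\ell_j\|^2/\mu_j<2$, then $\sigma_{\min}(A)>1$.*

*(ii) Program (1) reduces to minimizing a convex piecewise linear function $\Phi(u)$ under the constraints on the hubs. Its optimal vertices correspond to the extreme points of the set of minimizers. Each leaf contributes to $\Phi$ as follows.*

| Position | Range of $\ell$ | Values of $(v,w)$ | Slope with respect to $\ell$ |
|---|---|---|---|
| above the band | $\ell\ge g$ | $(0,\ell)$ | $\omega_r(\bar w)$ |
| inside the band | $-\mu g\le\ell\le g$ | $v+w=g$ | $(\omega_r(\bar w)-\omega_r(\bar v))/(1+\mu)$ |
| below the band | $\ell<-\mu g$ | $(-\ell/\mu,0)$ | $-\omega_r(\bar v)/\mu$ |

*Proof.* We have $A(v-w)-(v+w)=2(I-M)^{-1}(Mv-w)$, which gives the first claims.

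For (i), use $\mu_jv_j^2+v_j\nabla\ell_j^Tu\ge-\|\nabla\ell_j\|^2\|u\|^2/(4\mu_j)$. It follows that $v^TMv>0$ for $v\ne0$, that is, $\|(I+M)v\|>\|(I-M)v\|$. Since $A(I-M)=I+M$, this proves (i).

For (ii), fix $u$. The weights are positive, so each leaf takes its least feasible value $v=\max\{0,(g-\ell)/(1+\mu),-\ell/\mu\}$. This gives the table, whose slopes increase with $\ell$. The projection on $u$ is thus an affine bijection from the optimal face onto the set of minimizers. □

The initial program is the case $g=0$ with all weights equal to 1. In a direct sum of equations, every linear program separates over the blocks, and an iterate is successful if and only if it is successful in each block.

## 3 Lower Bound for a Fixed Matrix

In this section $g(r)=r^\alpha$ with $0<\alpha<1$, and $r_0\le R$ for a given $R\ge1$. Thus $g\le R$. We fix $\sigma>1$ and give every index the coefficient $\mu=(\sigma-1)/(\sigma+1)$. By (3), $A\to\sigma I$ as $\|M-\mu I\|_2\to0$, uniformly in the dimension.

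The equation will have three blocks. Two force the schedule to visit short intervals on either side of $r=1/2$. The third fails permanently unless the schedule crosses $1/2$ slowly. It can measure the speed because the constraint $v+w\ge g(r)e$ stores the previous parameter in the iterate.

Each block has a hub with scalar variable $u$ and equation $w=\mu u+3R$. We attach two kinds of groups of leaves to it.

- The *stop*, of strength $B\ge1$, consists of $k$ leaves with $\ell=B(U-u)/k$.
- A *sensor* $(c,a)$, with $c\in\mathbb R$ and $a\ge3R$, consists of $k'$ leaves with $\ell=a+cu/k'$.

We choose $k$, then $U$, then $k'$ sufficiently large. These groups contribute $B^2/k+\sum c^2/k'$ to $\|M-\mu I\|_F^2$, which is as small as we wish. For $u,\bar u\in[0,2U]$, the leaves of a sensor satisfy $\ell\ge2R$, so the sensor adds $c\,\omega_r(a+c\bar u/k')$ to the slope of $\Phi$.

The hub is *caught* if the leaves of its stop are inside the band. For large $U$, this implies $U/2\le u\le3U/2$, and hence $x=(1-\mu)u-3R>0$ at the hub. Since $x^*=-3R$ there, an iterate with a caught hub is not successful.

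Let $S$ be the slope on $[0,2U]$ of all the terms of $\Phi$ other than the stop.

**Lemma 3.1.** *If the stop is not below the band and $S>-B\omega_r(R)$, then it is not below the band after the step. If the hub is caught and $|S|<B\omega_r(R)$, then it remains caught.*

*Proof.* In both cases the leaves of the stop have $\bar v\le R$. Below the band, their total slope in $u$ is $B\omega_r(\bar v)/\mu\ge B\omega_r(R)$. If the hub is caught, then also $\bar w\le R$, and their total slope above the band is $-B\omega_r(\bar w)\le-B\omega_r(R)$. Both claims follow by convexity. □

The next lemma forces the schedule to visit a prescribed interval.

**Lemma 3.2.** *Let $W\subset[1/4,1]$ be an open interval and $W'\subset W$ a compact interval. There is a block, with $\|M-\mu I\|_2$ arbitrarily small, whose hub is caught initially and stays caught until a parameter in $W$ is used. From the first step with a parameter in $W'$ onwards, $u=0$.*

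*Proof.* Take a continuous $F\ge0$ that vanishes outside $W$ and equals 2 on $W'$. Lemma 2.1(iii) gives sensors $(c_j,a_j)$ with $\sum_j c_j=-(1+\mu)$ and error at most $\omega_r(R)/8$. Add a stop with $B=1$. By Lemma 2.1(ii), for $k'$ large and $\bar u\le2U$,

$$S=F(r)+\big[\omega_r(\bar u)+\mu\,\omega_r(\mu\bar u+3R)\big]+\text{error},\qquad|\text{error}|\le\omega_r(R)/4 .$$

For $U$ large, the bracket is at most $\omega_r(R)/4$ when the hub is caught.

In the initial program $S=1+\mu+\sum_jc_j=0$. Its solution is therefore $u=U$, and the hub is caught. In every step $S>-\omega_r(R)$, so Lemma 3.1 keeps $u\le2U$. If the hub is caught and $r\notin W$, then $|S|\le\omega_r(R)/2$ and it stays caught.

If $r\in W'$, the slope of $\Phi$ at 0 is at least $7/4-1>0$, so the step gives $u=0$. If $\bar u=0$, this slope is at least $3/4-\omega_r(U/k)>0$ for every $r\le R$, so $u$ remains 0. □

We now construct the block that limits the speed.

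**Lemma 3.3.** *There are a block depending on $\eta\in[0,1]$ and constants $0<c_-<c_+$ with the following properties. The matrix $M$ is independent of $\eta$ and arbitrarily close to $\mu I$, and $q$ is affine in $\eta$. Initially $u=0$. At every iterate, either $u=0$ or the hub is caught, and a caught hub stays caught.*

*Consider a step with parameter $r$ from an iterate with $u=0$ that was produced with parameter $\bar r$, where $1/4\le r\le\bar r\le1$.*

*(a) If $\bar r-r>c_+\big(\eta+(r-\tfrac12)^2\big)$, the hub becomes caught.*

*(b) If $\eta>0$ and $\bar r-r\le c_-\big(\eta+(r-\tfrac12)^2\big)$, then $u$ remains 0.*

*It also remains 0 in the first step of a run with $r_0=1$.*

*Proof.* Put $Y(r)=\omega_r(3R)$, $Z(r)=\omega_r(6R)=H(Y(r))$ and $y_*=Y(1/2)$. Define

$$Q(r)=\frac{H(Y(r))-H(y_*)-H'(y_*)(Y(r)-y_*)}{y_*H'(y_*)-H(y_*)}=1-c_1Y(r)+c_2Z(r).$$

By Lemma 2.1(i), we have $c_1,c_2>0$, $Q(\infty)>0$ and $Q(r)\asymp(r-\frac12)^2$ on $[1/4,1]$. Here $\asymp$ denotes equality up to positive constant factors.

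For $\lambda\in(0,1]$, choose $d_1,d_2$ so that

$$E(r)=\omega_r(3R+\lambda r^\alpha)-d_1Y(r)-d_2Z(r)$$

satisfies $E(1/2)=E'(1/2)=0$. This is possible because $YZ'-ZY'=Y'\,(YH'(Y)-H(Y))\ne0$. The numbers $d_1,d_2$ are bounded uniformly in $\lambda$, and so is $E''$ on $[1/4,1]$. We may thus fix an arbitrarily small $\lambda$ such that

$$Q(r)+\lambda E(r)\asymp(r-\tfrac12)^2\ \text{ on }[\tfrac14,1],\qquad Q(\infty)+\lambda(1-d_1-d_2)>0. \tag{4}$$

Attach to $u$ the three sensors

$$(-c_1,\ 3R+\eta),\qquad(c_2-\lambda d_2,\ 6R),\qquad(-\mu-\lambda d_1,\ 3R). \tag{5}$$

Let $B$ exceed the sum of the absolute values of their coefficients $c$ by more than 4. Add a stop of strength $B$ and a fourth sensor $(B,BU/k)$. Finally, add a second hub with variable $m$ and equation $w=\mu m$, and one leaf with

$$\ell=3R+\lambda\big(u+(1+\mu)m\big).$$

This leaf is always above the band. So $\Phi$ separates in $u$ and $m$ and increases in $m$, and every iterate has $(1+\mu)m=g$.

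In the initial program, the slope at $u=0$ is the second expression in (4). Hence $u=0$ initially.

In every step with $\bar u\le2U$, only the sensors (5) can contribute negatively to $S$, so $S\ge-(B-4)\omega_r(R)$. By Lemma 3.1, the stop is never below the band. When the hub is caught, the hub and the last leaf add at most $3\omega_r(R)$ to $S$. For $U$ large, the fourth sensor adds at most $\omega_r(R)/2$. Thus $|S|<B\omega_r(R)$, and the hub stays caught.

Now let $\bar u=0$. From $u=0$ up to the point where the stop enters the band, $\Phi$ has a constant slope $\Psi$. In it, the stop and the fourth sensor cancel. Summing the other terms gives $\Psi=\varphi-\Delta$, where

$$\varphi=Q(r)+\lambda E(r)+c_1\big[\omega_r(3R)-\omega_r(3R+\eta)\big],$$

$$\Delta=\lambda\big[\omega_r(3R+\lambda r^\alpha)-\omega_r(3R+\lambda\bar g)\big].$$

If $\Psi>0$, then $u$ remains 0. If $\Psi<0$, the hub becomes caught. If $\Psi=0$, one of these two outcomes occurs, since the new point is an endpoint of the interval of minimizers.

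For $1/4\le r\le\bar r\le1$ and $\bar g=\bar r^\alpha$, relation (4) and $\theta''<0$ give

$$\varphi\asymp\eta+(r-\tfrac12)^2,\qquad\Delta\asymp\bar r-r .$$

This proves (a) and (b). In the first step of a run with $r_0=1$, we have $\bar g=0$, so $\Delta\le0<\varphi$. □

These blocks give the exact order of the best schedule.

**Theorem 3.4.** *Let $\theta\in\{\theta^1,\theta^2\}$, $g(r)=r^\alpha$ with $0<\alpha<1$, $R\ge1$, $\sigma>1$ and $0<\delta<\sigma-1$. There are a matrix $A$ with $\|A-\sigma I\|_2\le\delta$, vectors $b,b'$ and constants $c,C,\eta_0>0$ such that, for $0<\eta\le\eta_0$,*

$$c\,\eta^{-1/2}\le\kappa_R(A,b+\eta b')\le C\,\eta^{-1/2}.$$

*The upper bound is attained with $r_0=1$, and every run with $r_i=T^{-i}$ and $1<T\le1+c\eta$ succeeds. For $\eta=0$, we have $\kappa_R(A,b)=+\infty$.*

*Proof.* Take the block of Lemma 3.3 and set $\rho=\min\{1/4,1/(2c_+)\}$. Add the two blocks of Lemma 3.2 for

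$$W_+=(\tfrac12+\tfrac\rho2,\ \tfrac12+\rho),\qquad W_-=(\tfrac12-\rho,\ \tfrac12-\tfrac\rho2),$$

with $W'_\pm$ their closed middle thirds. We choose all three blocks close enough to $\mu I$ that $\|A-\sigma I\|_2\le\delta$. Let $\sqrt\eta\le\rho/2$, and write $s=r-\frac12$ and $\bar s=\bar r-\frac12$.

*Lower bound.* By the time a run succeeds, it has used a parameter in $W_+$ and a parameter in $W_-$. The hub of the first block has never been caught. By Lemma 3.3(a), consecutive parameters between these two satisfy

$$\bar s-s\le c_+(\eta+s^2)\le c_+\eta+|s|/2. \tag{6}$$

The intervals $[s,\bar s]$ cover $[0,\sqrt\eta]$. Consider one that meets $[0,\sqrt\eta]$. If $s<0$, then $|s|\le\bar s-s$, and (6) gives $|s|\le2c_+\eta\le\sqrt\eta$. So $|s|\le\sqrt\eta$ in all cases, and by (6) the interval has length at most $2c_+\eta$. For $\eta>0$, at least $1/(2c_+\sqrt\eta)$ intervals are needed.

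For $\eta=0$, some interval has $s\le0<\bar s$. Then (6) gives $|s|<\bar s-s\le|s|/2$, which is impossible.

*Upper bound.* Start from $r_0=1$ and set $r=\bar r-\gamma(\eta+\bar s^2)$. Here $\gamma\le\min\{1,c_-\}/4$ is a positive constant such that $2\gamma$ is less than the length of $W'_\pm$.

The function $\sqrt{\eta+t^2}$ is 1-Lipschitz, and $\bar s-s\le\frac12\sqrt{\eta+\bar s^2}$. Hence, on $[s,\bar s]$, the quantity $\eta+t^2$ stays within a factor 4 of $\eta+\bar s^2$. In particular, Lemma 3.3(b) applies to each change of parameter. It also applies to repeated steps with the same parameter.

The schedule visits $W'_+$ and then $W'_-$. At that time $u=0$ in all three blocks. Every coordinate with $x_i^*\ne0$ then has $v_i=0<w_i$, so the iterate is successful. Each interval $[s,\bar s]$ contributes at least $\gamma/4$ to

$$\int_{\mathbb R}\frac{dt}{\eta+t^2}=\frac{\pi}{\sqrt\eta},$$

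so $O(\eta^{-1/2})$ parameters have been used.

For the geometric schedule, $\bar r-r\le c\eta$. When $c$ is small, Lemma 3.3(b) applies again and the schedule visits both $W'_\pm$. □

**Remark 1.** The bound is exponential in the length of the input. Let $\sigma$ and $R$ be rational and $\eta=2^{-n}$. All the data can be taken rational, except the three coefficients in (5). Rounding these within a small multiple of $\eta$ only replaces $\eta$ by $2\eta$ in Lemma 3.3(a) and by $\eta/2$ in Lemma 3.3(b). This gives equations of fixed dimension and bit length $O(n)$ with $\kappa_R\asymp2^{n/2}$.

## 4 Arbitrary Initial Parameter

One might try to avoid Theorem 3.4 by adapting $r_0$ to the size of the data. Four more variables rule this out.

**Lemma 4.1.** *Let $g(r)=r^\alpha$ and $R=4^{1/\alpha}$. There is a block of size 4 with $\sigma_{\min}(A)>1$ such that all iterates are successful if $r_0\le1$, and no iterate after the initial one is successful if $r_0>R$.*

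*Proof.* Take two hubs and two leaves:

$$w_1=\tfrac12v_1+1,\qquad w_2=\tfrac12v_2+1,$$

$$w_3=\tfrac{\gamma}{10}v_3+\gamma(v_2-\Lambda v_1),\qquad w_4=\tfrac12v_4+\tfrac12(\Lambda-v_2).$$

Choose $\Lambda\ge5$ large and then $\gamma>0$ small, so that $10\gamma(1+\Lambda^2)\le1$ and

$$\tfrac32\,\omega_R(\Lambda/2)+\gamma<\tfrac13\big(1-\theta'(1/R)\big). \tag{7}$$

Lemma 2.2(i) gives $\sigma_{\min}(A)>1$, and $x^*=-(1,1,0,\Lambda/2)$.

The objective of the initial program exceeds its value at the solution by at least $\frac32v_1+v_2$. So initially $v=0$.

Let $r\le1$ and $\bar v_1=\bar v_2=0$. At the origin, each hub has slope at least 1. Leaf 3 is strictly inside the band and contributes at least $-\gamma\Lambda$, and leaf 4 contributes at least $-1/2$. Thus $v_1=v_2=0$ again, and the iterate is successful.

Now let $r_0>R$. We show that every step gives $v_2\ge\Lambda+g$. This implies $x_2>0$, which proves the claim. It also implies $w_4=0$ and $v_4=v_2-\Lambda\ge g$.

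*Steps with $r>R$.* Here $g>4$, and the constraint $v_1+w_1\ge g$ gives $v_1\ge g/2$. Assume that

$$\bar v_3\le\min\{\bar v_2,\bar w_2,\bar v_4\}, \tag{8}$$

as holds initially. Where leaf 3 is below the band, the slope in $v_2$ is at most

$$\omega_r(\bar v_2)+\tfrac12\omega_r(\bar w_2)+\omega_r(\bar v_4)-10\,\omega_r(\bar v_3)<0 .$$

So leaf 3 is not below the band at the new point. Hence $v_3\le g$ and $v_2\ge\Lambda g/2-g/10\ge\Lambda+g$. We also get $w_2\ge g$, so (8) is preserved.

*Steps with $r\le R$.* Here $\bar w_4=0$ and $\bar v_4\ge\bar g\ge r^\alpha\ge r/R$. For $v_2<\Lambda+g$, leaf 4 contributes at most $-\frac13(1-\theta'(1/R))$ to the slope in $v_2$. The other terms contribute at most the left-hand side of (7). The slope is negative, so $v_2\ge\Lambda+g$. □

**Theorem 4.2.** *Let $\theta\in\{\theta^1,\theta^2\}$ and $g(r)=r^\alpha$ with $0<\alpha<1$. There are a matrix $A$ with $\sigma_{\min}(A)>1$ and vectors $b,b'$ such that*

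$$\kappa(A,b+\eta b')=\Theta(\eta^{-1/2})\ \text{ as }\eta\searrow0,\qquad\kappa(A,b)=+\infty .$$

*Proof.* Take the direct sum of the block of Lemma 4.1 and the equation of Theorem 3.4 with $R=4^{1/\alpha}$. Its initial iterate is not successful, so runs with $r_0>R$ never succeed. Runs with $r_0\le R$ obey the lower bounds of Theorem 3.4. The upper bound uses $r_0=1$ and is unaffected. □

## 5 The Scheme without the Additional Constraint

We now take $g=0$, which is problem (2) of [1]. The iterates no longer store the previous parameter, and the dimension alone gives a bound.

**Proposition 5.1.** *If $g=0$, $\sigma_{\min}(A)>1$ and $\kappa(A,b)$ is finite, then $\kappa(A,b)\le\binom{2N}{N}$.*

*Proof.* A step depends only on $r$ and on the current vertex of $\mathcal F(0)$. If two outer iterations end at the same vertex, we can delete the part of the run between these two endpoints. In a shortest successful run, the endpoints are therefore distinct. The set $\mathcal F(0)$ has at most $\binom{2N}N$ vertices. □

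For the lower bound, the parameter $r$ will select an integer $p$, and each change of $p$ will advance a register by at most one state. We use a Klee–Minty cube whose vertices project onto a parabola, a known device (compare [13, 4]), and the disjunctive formulation of Balas [2].

**Lemma 5.2.** *Let $n\ge1$, $J=3\cdot2^n-1$ and $m=n+3$. There are a permutation $\Gamma$ of $\{0,1\}^m$ with a cycle longer than $2J$, and a polytope $K$ given by $O(n)$ inequalities in $O(n)$ variables, with the following properties.*

*(i) The vertices of $K$ correspond to the pairs $(p,\xi)\in\{0,\dots,J\}\times\{0,1\}^m$. On them, $p$ and $p^2$ agree with affine functions.*

*(ii) There are $3m$ affine functions $f$, with values in $\{-1,0,1\}$ at the vertices, such that for every vertex $\bar y=(\bar p,\bar\xi)$ the function $G(y)=\sum_ff(\bar y)f(y)$ is maximal at $\bar y$. Among the vertices with a given $p$, its unique maximizer has $\xi=\Gamma^j\bar\xi$, where $j\in\{-1,0,1\}$ and $j\equiv p-\bar p\pmod3$.*

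*Proof.* Let $P\subset\mathbb R^n$ be defined by $a_{i-1}\le a_i\le2^i-1-a_{i-1}$ for $1\le i\le n$, with $a_0=0$. The two bounds on $a_i$ are never both tight, so a vertex makes exactly one of them tight for each $i$. By induction, $a_n$ takes each value in $\{0,\dots,2^n-1\}$ at exactly one vertex. At a vertex,

$$a_i^2-a_{i-1}^2=(2^i-1)(a_i-a_{i-1}).$$

Summing over $i$ shows that $a_n^2$ agrees there with a linear function.

Let $\Gamma$ be multiplication by $X$ modulo a primitive polynomial of degree $m$ over $\mathbb F_2$. It has a cycle of length $2^m-1>2J$. Let $F_0,F_1$ be the facets of $[0,1]^m$ on which the leading coefficient is 0 or 1. On each facet, every coordinate of $\Gamma\xi$ is a constant, some $\xi_i$, or some $1-\xi_i$.

For $\iota=(\phi,\beta)\in\{0,1,2\}\times\{0,1\}$, let $K_\iota=P\times F_\beta$, and set

$$K=\Big\{(\lambda_\iota,y_\iota)_\iota:\ \lambda\ge0,\ \sum_\iota\lambda_\iota=1,\ y_\iota\in\lambda_\iota K_\iota\Big\}.$$

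Its vertices are those of the six pieces, and arbitrary affine functions on the pieces extend to one affine function on $K$. Setting $p=3a_n+\phi$ gives (i).

For $\psi\in\{0,1,2\}$ and each coordinate $i$, define

$$f_{\psi,i}(p,\xi)=\begin{cases}2(\Gamma\xi)_i-1&\text{if }p\equiv\psi\pmod3,\\ 2\xi_i-1&\text{if }p\equiv\psi+1\pmod 3,\\ 0&\text{otherwise.}\end{cases}$$

Write $[\xi,\xi']=\sum_i(2\xi_i-1)(2\xi'_i-1)$. This is at most $m$, with equality only if $\xi=\xi'$. For $j=1$, $-1$ and $0$, the function $G$ equals respectively

$$[\Gamma\bar\xi,\xi],\qquad[\bar\xi,\Gamma\xi],\qquad[\bar\xi,\xi]+[\Gamma\bar\xi,\Gamma\xi].$$

This proves (ii). □

Fix $\xi^0$ on the long cycle. The run will start at $y^0=(0,\xi^0)$ and must reach $(J,\Gamma^J\xi^0)$. After an affine change of coordinates, this target is the origin and every other vertex has all its coordinates at least 2. Such coordinates exist because the linear forms uniquely minimized at a vertex form a nonempty open cone. Let $d$ be affine, with $d(y^0)=0$ and $d\ge1$ at the other vertices.

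By Lemma 2.1(i), $\omega_r(2)/\omega_r(1)$ increases strictly with $r$. We can therefore choose real numbers $p_1,p_2$ such that

$$\tau(r)=\frac{\omega_r(1)p_1+\omega_r(2)p_2}{\omega_r(1)+\omega_r(2)}$$

is decreasing, with $\tau(1)=0$ and $\tau(1/2)=J$. Let $\hat\tau(r)$ be its projection on $[0,J]$. Put $\beta=\omega_{1/4}(3)/2$, and choose $\underline r\in(0,1/4)$ with $\omega_{\underline r}(1)\le\beta/2$.

The hubs are $u=\varepsilon^{-5}(y,\zeta)$, where $\zeta$ is one more coordinate, and their equations are $w_i=\frac12v_i+1$. The leaves are as follows.

| Name | $\ell$ | $\mu$ |
|---|---|---|
| walls | $\varepsilon^8h(y)$, for each inequality $h\ge0$ defining $K$ | $\varepsilon^{15}$ |
| lock | $\beta(2-\zeta)$ | $\beta\varepsilon^7$ |
| clock | $1+\varepsilon(p-p_1)^2$ and $2+\varepsilon(p-p_2)^2$ | $\varepsilon^{-3}$ |
| couplings | $1+\varepsilon f(y)$ and $1-\varepsilon f(y)$, for each $f$ | $\varepsilon^{-3}$ |
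| key | $1+\zeta+\varepsilon^{-5}e^Ty$ | $\varepsilon^{-3}$ |
| anchor | $\varepsilon^{-5}+\varepsilon^{-6}(d(y)+2-\zeta)$ | $\varepsilon^{-3}$ |

The squares stand for the affine functions given by Lemma 5.2(i). All the functions $\ell$ are nonnegative on $K\times[0,2]$, and $N=O(n)$. We choose $\varepsilon>0$ last and sufficiently small, and estimates in $\varepsilon$ may have constants that depend on $n$. Since $\sum_j\|\nabla_u\ell_j\|^2/\mu_j=O(\varepsilon)$, we have $\sigma_{\min}(A)>1$.

**Lemma 5.3.** *Every iterate $(y,\zeta)$ is a vertex of $K\times[0,2]$. Moreover:*

*(a) The initial iterate is $(y^0,2)$, and steps with $r\ge1$ leave it unchanged.*

*(b) If $\underline r\le r\le1$, $\bar y\ne0$ and $\bar\zeta=2$, then $\zeta=2$, $|p-\hat\tau(r)|\le3/4$ and $\xi=\Gamma^j\bar\xi$, with $j$ as in Lemma 5.2.*

*(c) If $r<\underline r$ and $\bar\zeta=2$, then $\zeta=2$.*

*(d) If $1/4\le r\le1$ and $(\bar y,\bar\zeta)=(0,2)$, the step gives $x^*$.*

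*Proof.* In the initial program, and in any step from a point of $K\times[0,2]$, the variable $v$ of every leaf has weight 1. By Lemma 2.2, $\Phi$ is then the sum of an affine function with gradient $O(\varepsilon^{-6})$ and a nonnegative penalty that vanishes on $K\times[0,2]$. The walls and the lock make this penalty at least $\varepsilon^{-7}$ times the total violation of the inequalities $h\ge0$ and $\zeta\le2$.

Hoffman's lemma [8] bounds the distance to a fixed nonempty polyhedron by a constant times the total violation of its inequalities. For small $\varepsilon$, all minimizers therefore lie in $K\times[0,2]$, where $\Phi$ is affine. The first claim follows by induction.

For $\underline r\le r\le\infty$, the clock and the couplings contribute at the vertices, up to a constant,

$$\varepsilon\,\chi\,(p-\tau')^2-D(r)G(y),\qquad D(r)=\varepsilon\big[\omega_r(1-\varepsilon)-\omega_r(1+\varepsilon)\big]. \tag{9}$$

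Here $\chi\asymp1$, $\tau'=\tau(r)+O(\varepsilon)$ and $D(r)\asymp\varepsilon^2/r$, uniformly in $r$. The walls contribute $O(\varepsilon^8)$, independently of $\zeta$.

(a) Regard the initial program as a step from $(y^0,2)$ with $r=\infty$, and let $r\in[1,\infty]$. Since $\tau(r)\le0$, the value of (9) at a vertex $y\ne y^0$ exceeds its value at $y^0$ by at least a constant times $\varepsilon^2/r$.

The anchor has weight $\omega_r(\varepsilon^{-5})$, and the hubs and the key have no larger weights. Together they raise the value at every other vertex of $K\times[0,2]$ by at least $\frac12\varepsilon^{-6}\omega_r(\varepsilon^{-5})$. The term of the lock is minimal at $\zeta=2$. The first gap dominates the walls when $r\le\varepsilon^{-5}$, and the second does so otherwise. Hence $(y^0,2)$ is the unique minimizer.

(b) Since $\omega_r(t)\le t^{-2}$, the hubs, the key and the anchor contribute $O(\varepsilon^4)$. The slope in $\zeta$ is thus $-\beta+O(\varepsilon^4)<0$. If $|p-\hat\tau(r)|>3/4$, moving $p$ by one towards $\hat\tau(r)$ gains a constant times $\varepsilon$ in (9), whereas all other changes are $O(\varepsilon^2)$. For fixed $p$, the couplings have order $\varepsilon^2$ and dominate the remaining terms. Lemma 5.2(ii) then determines $\xi$.

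(c) The slope in $\zeta$ is at most $-\beta+\omega_{\underline r}(1)+O(\varepsilon^4)<0$.

(d) The slope in each coordinate of $y$ is at least $\varepsilon^{-5}-O(1)$. The slope in $\zeta$ is at least $\omega_{1/4}(3)-\beta-O(\varepsilon^4)>0$. So $u=0$. □

**Theorem 5.4.** *Let $\theta\in\{\theta^1,\theta^2\}$ and $g=0$. There is $c>0$ such that, for every $n\ge1$, some equation of size $O(n)$ with $\sigma_{\min}(A)>1$ has $\kappa(A,b)\ge2^n$ and is solved by every run with $r_i=T^{-i}$ and $1<T\le1+c\,2^{-n}$.*

*Consequently, the largest finite value of $\kappa$ over equations of size $N$ with $\sigma_{\min}(A)>1$ is $2^{\Theta(N)}$.*

*Proof.* While $\zeta=2$, the corresponding hub has $x_i>0>x_i^*$. By Lemma 5.3, a successful run must therefore reach $y=0$ using parameters $r\ge\underline r$.

Until then, let $t$ be the sum of the numbers $j$ over the steps made, so that $\xi=\Gamma^t\xi^0$. The cycle of $\xi^0$ is longer than $2J$, so reaching $y=0$ requires $|t|\ge J$.

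The first step of an outer iteration changes $t$ by at most 1. All values of $p$ produced in that outer iteration lie among two consecutive integers. Each later step therefore has $j=p-\bar p$, and together these steps change $t$ by at most 1. At least $J/2\ge2^n$ outer iterations are needed.

On $[1/4,1]$, the function $\tau/J$ has a Lipschitz constant that depends only on $\theta$. For $c$ small, the geometric schedule thus changes $\hat\tau$ by at most $1/4$ at a time. Lemma 5.3(b) gives $|p-\bar p|\le1$, so $t=p$ until $y=0$ is reached. This happens at the latest at the first parameter $r\le1/2$, where $p=J$. The next step gives $x^*$ by Lemma 5.3(d).

For the last claim, pad the equation with independent hubs $w=\frac12v+1$ and apply Proposition 5.1. □

**Remark 2.** The lower bounds also hold for a stopping test based on the residual. Every iterate satisfies $Ax-|x|-b=2\min(v,w)$. In each proof, the hub that prevents success has $v_i,w_i\ge1$, so the residual in that equation is at least 2.

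## Conclusion and Perspectives

For the implementation studied here, no rule for updating $r$ gives a short continuation on all the equations that slow continuation solves. With the constraint $x^++x^-\ge r^\alpha e$, the best schedule can be arbitrarily long for one matrix and bounded right-hand sides. Without it, the worst case is finite and exponential in the dimension.

These are worst-case results in exact arithmetic. The examples depend on $\theta$, those of Sections 3 and 4 also depend on $\alpha$, and all of them are triangular, hence easy to solve directly. They do not contradict the convergence theorem of [1], which concerns global minimizers of subproblems with relaxed equations. We have not treated that relaxation, random restarts, or the nonseparable variant TAVE2. It would be interesting to know whether TAVE2 obeys similar bounds, and whether a small random perturbation of the data makes short schedules sufficient.
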